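# The Sharp Boundary Layer Constant in Sampled-Data Sliding Mode Control with Feedback of the Switching Function

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the thinnest attainable boundary layer is studied for linear sampled-data multi-input multi-output systems with relative degree one and stable sliding dynamics. The disturbance is matched, and it is bounded together with its first $r$ derivatives. Over all deterministic causal laws that use noise-free samples of the switching function, the least worst-case layer at the sampling instants is shown to be $(\kappa_r+O(T))\|G\|LT^{r+1}$. Here $T$ is the sampling period, $G$ is the high-frequency gain, $L$ bounds the $r$th derivative, and $\kappa_r$ depends only on $r$. A linear law attains this value with $O(1)$ control effort. Deadbeat control with finite-difference disturbance prediction has the constant $1$. We prove that $\kappa_1=1$, that $\kappa_2=0.9508$ to four decimals, and that $\kappa_r\sim\Lambda\sqrt r\,(e/\pi)^{r+1}$ as $r\to\infty$, with an explicit $\Lambda\approx0.46$. The deadbeat constant is therefore optimal only for $r=1$.

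## 1 INTRODUCTION

A digital controller cannot react to a disturbance between two samples. Hence, a sampled sliding mode design only confines the state to a boundary layer around the sliding surface, and the thickness of this layer is the usual measure of its accuracy.

For state feedback, Su et al. (2000) obtained an $O(T^2)$ layer by combining deadbeat control with a delayed disturbance estimate. For output feedback, Nguyen et al. (2010, 2016) obtained $O(T^2)$ and $O(T^3)$ layers with transient inputs of size $O(1/T)$. Nguyen et al. (2019) inserted a pole $\alpha$ into these two schemes, so that the switching function obeys

$$s[k+1]=\alpha s[k]+\nabla^r g[k],\qquad r=1,2. \tag{1}$$

Here $g$ collects the unknown terms and $\nabla$ is the backward difference. Moving $\alpha$ from $0$ towards $1$ lowers the effort and widens the layer.

Equation (1) raises a question about the other end of this trade-off. Is deadbeat control the most accurate choice? If not, how much can be gained by other reaching dynamics, or by an arbitrary nonlinear law?

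The closest result is due to Seeber and Andritsch (2025). For a scalar integrator and $r=1$, they proved that the deadbeat value $LT^2$ is optimal among causal laws. For a fully measured double integrator and $r=1$, Zapf et al. (2026) proved optimal orders, with a gap between the constants. We are not aware of a sharp constant for any $r\ge2$.

Under Assumptions 1 and 2 below, and for feedback of noise-free samples of $s$, this paper contributes:

i) the least worst-case layer at the sampling instants, up to a factor $1+O(T)$, for every $r$, and a linear law that attains it with $O(1)$ effort;

ii) the exact constant for $r=2$, which is approached within $10^{-4}$ by the *negative* pole $\alpha=-0.19$ in (1);

iii) the sharp asymptotics of the constant, which decays exponentially in $r$ while the deadbeat constant remains $1$.

Several tools are borrowed. The duality between spline kernels and invisible signals comes from optimal recovery (Micchelli et al., 1976) and $\ell^1$ control (Dahleh and Pearson, 1987). Mirrored disturbances are used in both lower bounds cited above. Prescribing the transient of $s$ to limit the input goes back to Bartoszewicz (1998); see also Abidi et al. (2007). Our negative pole has a mean-square analogue: sampling a smooth random process creates moving-average zeros (Brockwell et al., 2012), and minimum variance control places poles at such zeros (Åström, 1970). Oscillatory integrals were used to compute $\ell^1$ norms of high powers by Girard (1973), and to obtain dual lower bounds by Szehr and Zarouf (2021). The additional step needed for the sharp constant is Lemma 3.4.

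Throughout, $|\cdot|$ is any fixed vector norm, $\|\cdot\|$ is the induced matrix norm, and $\|\cdot\|_1$ is the $L^1$ norm. We write $s[k]=s(kT)$ and $\nu=r+1$.

Section 2 states the problem. Section 3 contains the results and proofs. Section 4 gives a numerical example, and Section 5 concludes.

## 2 PROBLEM FORMULATION

Consider the system

$$\dot x=Ax+B(u+f),\qquad y=Cx,\qquad s=Hy,$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$, $u,f,s\in\mathbb R^m$ and $m\le p\le n$. The input equals $u[k]$ on $[kT,(k+1)T)$. Let $G=HCB$, and let $\xi=Mx$, where $M$ has $n-m$ independent rows and $MB=0$. If $G$ is invertible, then $(\xi,s)$ are coordinates, in which

$$\dot\xi=A_c\xi+A_{12}s,\qquad \dot s=A_{21}\xi+A_{22}s+G(u+f). \tag{2}$$

**Assumption 1.** $G$ is invertible and $A_c$ is Hurwitz.

**Assumption 2.** An integer $r\ge1$ and positive numbers $L_0,\dots,L_r$ are given, with $L=L_r$. The derivative $f^{(r-1)}$ is Lipschitz, and $|f^{(j)}|\le L_j$ almost everywhere for $0\le j\le r$.

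A *control law* is any sequence of maps $u[k]=U_k(s[0],\dots,s[k])$. The maps may depend on the plant, on $T$ and on the bounds $L_j$. The least boundary layer is

$$\delta_r(T)=\inf_{(U_k)}\ \sup_{x(0),\,f}\ \limsup_{k\to\infty}|s[k]|,$$

where $f$ ranges over the disturbances allowed by Assumption 2.

**Remark 2.1.** This class contains the laws of Nguyen et al. (2010, 2016, 2019). If $p=m$, then $H$ is invertible and the class contains every deterministic causal sampled output feedback law.

Put $\bar B=T^{-1}\int_0^Te^{A\tau}B\,d\tau$ and $G_T=HC\bar B=G+O(T)$. Exact sampling gives

$$s[k+1]=(I+T\Omega_2)s[k]+TG_Tu[k]+g[k],\qquad g[k]=T\Omega_1\xi[k]+d[k], \tag{3}$$

with known matrices $\Omega_1,\Omega_2=O(1)$ and

$$d[k]=\int_0^THCe^{A\tau}Bf((k+1)T-\tau)\,d\tau .$$

At time $k$, the values $g[0],\dots,g[k-1]$ can be computed from (3).

Let $N_\nu$ be the cardinal B-spline, that is, the $\nu$-fold convolution of the indicator of $[0,1]$. It is nonnegative, is supported on $[0,\nu]$ and has integral $1$. Repeated integration gives

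$$\nabla^\nu F(k)=\int_0^\nu N_\nu(t)F^{(\nu)}(k-t)\,dt. \tag{4}$$

**Lemma 2.1.** Let Assumptions 1 and 2 hold and let $T$ be small. Then $d[k]=O(T)$ and, for $k\ge r$,

$$\nabla^rd[k]=T^\nu G\int_0^\nu N_\nu(t)f^{(r)}((k+1-t)T)\,dt+O(T^{\nu+1}). \tag{5}$$

Moreover, for every input,

$$\xi[k+1]=A_T\xi[k]+T(E_0s[k]+E_1s[k+1])+\eta[k]. \tag{6}$$

Here $E_0$, $E_1$ and $\sup_k\|A_T^k\|$ are $O(1)$, and $\sum_k\|A_T^k\|=O(1/T)$. The term $\eta$ is linear in $f$, with $\eta=O(T^3)$ and $\nabla^r\eta=O(T^{\nu+1})$.

*Proof.* Write $HCe^{A\tau}B=G+O(T)$. For the first term, apply (4) to $F(t)=\int_0^{tT}f$. The second term contributes $O(T^{r+2})$, because $r$th differences of $f$ with step $T$ are at most $LT^r$. This proves (5).

Next, solve (3) for $Tu[k]$ and substitute into the sampled equation for $\xi$. The coefficient of $Tu[k]$ there is $M\bar B=O(T)$. This gives (6) with $A_T=I+TA_c+O(T^2)$ and

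$$\eta[k]=\int_0^TE(\tau)f((k+1)T-\tau)\,d\tau,\qquad E(\tau)=(M-M\bar BG_T^{-1}HC)e^{A\tau}B.$$

Since $E(\tau)=O(T)$ and $\int_0^TE=0$, the estimates on $\eta$ follow. In a quadratic Lyapunov norm for $A_c$, the matrix $A_T$ has norm at most $1-\lambda T$ for a fixed $\lambda>0$. This bounds its powers. ∎

Our objective is to find the leading term of $\delta_r(T)$ and to attain it with bounded effort.

## 3 MAIN RESULTS

A *filter* is a real summable sequence $c=(c_j)_{j\ge0}$ with $c_0=1$. Define

$$K_c(t)=\sum_{j\ge0}c_jN_\nu(t-j),\qquad \kappa_r=\inf_c\|K_c\|_1. \tag{7}$$

The deadbeat filter $(1,0,0,\dots)$ has $\|K_c\|_1=1$.

**Lemma 3.1.** The infimum in (7) is attained. For each $\varepsilon>0$ there is a compactly supported $F:\mathbb R\to\mathbb R$, with $F^{(r)}$ Lipschitz, such that

$$|F^{(\nu)}|\le1,\qquad F(-1)=F(-2)=\dots=0,\qquad F(0)\ge\kappa_r-\varepsilon .$$

The functions $F,\dots,F^{(r)}$ are bounded by a constant depending only on $r$.

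*Proof.* The $\nu$ B-splines that are nonzero on a knot interval are linearly independent there (de Boor, 2001). Hence, for every real sequence $c$,

$$|c_j|\le C_r\int_j^{j+1}|K_c|. \tag{8}$$

Thus $\kappa^{(J)}=\min_{c_0=1}\int_0^J|K_c|$ exists for each positive integer $J$. It is nondecreasing in $J$ and at most $\kappa_r$. By (8), a subsequence of minimizers converges coordinatewise to some $c^*$, and $\|K_{c^*}\|_1\le\lim_J\kappa^{(J)}$. By (8) again, $c^*$ is summable. Therefore $c^*$ is optimal and $\kappa^{(J)}\to\kappa_r$.

Choose $J$ with $\kappa^{(J)}\ge\kappa_r-\varepsilon$. The Hahn–Banach theorem gives $h$, supported on $[0,J]$, with

$$|h|\le1,\qquad\int hN_\nu=\kappa^{(J)},\qquad\int h(t)N_\nu(t-j)\,dt=0\quad(j\ge1).$$

Let $F^{(\nu)}(t)=h(-t)$, with $F=0$ on $(-\infty,-J]$. By (4) and induction from the left, $F$ vanishes at the negative integers and $F(0)=\kappa^{(J)}$.

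Each $t\le0$ lies in an interval of length $\nu$ containing $\nu$ zeros of $F$. Rolle's theorem then gives $|F^{(j)}(t)|\le\nu^{\nu-j}$. On $t\ge0$, $F$ is a polynomial of degree at most $r$ with coefficients bounded in terms of $r$.

Multiply $F$ by $\chi(t/R)$, where $\chi$ is smooth, equals $1$ on $(-\infty,0]$ and vanishes on $[1,\infty)$. On $t>0$ the $\nu$th derivative of the product is $O(1/R)$. It is therefore at most $1$ for some $R$ depending only on $r$. ∎

### 3.1 Development of a Filtered Control Law

In (1), the pole $\alpha$ both shapes the transient and filters the prediction error. We separate these roles. Choose a filter $c$ and $|\alpha|<1$. Set $u[k]=0$ for $k<r$, and for $k\ge r$ set

$$u[k]=-\frac1TG_T^{-1}\Big((I+T\Omega_2)s[k]-\alpha^{k+1-r}s[r]+\hat g[k]\Big),\qquad \hat g[k]=g[k]-\sum_{j=0}^{k-r}c_j\nabla^rg[k-j]. \tag{9}$$

Since $c_0=1$, the unknown $g[k]$ cancels from $\hat g[k]$, so the law is causal. Substitution into (3) yields

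$$s[k+1]=\alpha^{k+1-r}s[r]+\sum_{j=0}^{k-r}c_j\nabla^rg[k-j]. \tag{10}$$

The choice $c_j=\alpha^j$ recovers (1).

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and fix a filter $c$. For all sufficiently small $T$, the law (9) gives

$$\limsup_k|s[k]|\le(\|K_c\|_1+O(T))\|G\|LT^{r+1},\qquad \limsup_k|x[k]|=O(T^2),$$

$$\sup_k|u[k]|=O\Big(\big(1+\tfrac{1-\alpha}T\big)(1+|x(0)|)\Big),$$

uniformly in $\alpha$, $x(0)$ and $f$. In particular, the effort is $O(1)$ for bounded initial states when $\alpha=1-\beta T$ with fixed $\beta>0$. If $f=0$, then $x[k]\to0$.

*Proof.* Let $R=1+|x(0)|$ and $m_k=\max_{j\le k}|s[j]|$, so that $m_r=O(R)$. By (6), $\xi[j]=O(R+m_k)$ for $j\le k$. By (3) and (10), $m_{k+1}\le O(R)+O(T)m_k$. Hence $s$ and $\xi$ are $O(R)$ for small $T$.

Consequently $g$, $\hat g$ and $s[k]-\alpha^{k-r}s[r]$ are $O(TR)$. The bracket in (9) is then $O((T+1-\alpha)R)$, which bounds the input.

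Let $\bar s=\limsup_k|s[k]|$. Applying $\nabla^r$ to (6) gives $\limsup_k|\nabla^r\xi[k]|=O(\bar s+T^\nu)$. Insert this and (5) into (10). Since $c$ is summable,

$$\limsup_k\Big|s[k]-T^\nu G\int_0^kK_c(t)f^{(r)}((k-t)T)\,dt\Big|=O(T\bar s+T^{\nu+1}). \tag{11}$$

The bound on $\bar s$ follows, and (6) gives $\limsup_k|\xi[k]|=O(\bar s+T^2)$. For $f=0$, the same argument gives $\bar s\le O(T)\bar s$. Thus $s[k]\to0$, and then $\xi[k]\to0$. ∎

**Remark 3.1.** The deadbeat constant is exactly $1$. Choose a unit vector $v$ with $|Gv|=\|G\|$. For a large fixed $\omega$, the disturbance $f=L\omega^{-r}v\sin\omega t$ is admissible. With $K_c=N_\nu$, (11) gives $\bar s=(1+O(T))\|G\|LT^{r+1}$.

### 3.2 Optimality of the Control Law

**Theorem 3.2.** Under Assumptions 1 and 2,

$$\delta_r(T)=(\kappa_r+O(T))\,\|G\|\,L\,T^{r+1}\qquad(T\to0).$$

This value is attained, with $O(1)$ effort, by (9) with an optimal filter and $\alpha=1-\beta T$.

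*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, fix any law and let $x(0)=0$. Take $F$ from Lemma 3.1 and $v$ as in Remark 3.1. Choose integers $k_1<k_2<\cdots$ such that the functions $F(\cdot-k_i)$ have disjoint supports in $(0,\infty)$. For signs $e_i=\pm1$, define

$$s_0(t)=L'T^\nu\sum_ie_iF(t/T-k_i)\,Gv,\qquad \dot\xi_0=A_c\xi_0+A_{12}s_0,\quad\xi_0(0)=0,$$

$$f=G^{-1}(\dot s_0-A_{21}\xi_0-A_{22}s_0).$$

For $j\le r$, the derivative $\xi_0^{(j)}$ is the zero-state response of a stable system to $s_0^{(j)}$. Both are therefore $O(L'T^{\nu-j})$. Hence $|f^{(r)}|\le L'(1+O(T))$, and $f^{(j)}=O(L'T^{r-j})$ for $j<r$. These bounds are independent of $\varepsilon$ and of the signs. So, for small $T$, some $L'=L(1-O(T))$ makes every such $f$ admissible.

By (2), $s=s_u+s_0$, where $s_u$ is the response to the control alone. As $F$ vanishes at the negative integers, the samples $s_0[k]$ with $k<k_i$ do not depend on $e_i,e_{i+1},\dots$. By induction on $k$, neither do the inputs $u[k]$ with $k<k_i$, and hence neither does $s_u[k_i]$. Now

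$$s[k_i]=s_u[k_i]+e_iL'T^\nu F(0)Gv .$$

By the triangle inequality, one choice of $e_i$ gives $|s[k_i]|\ge(\kappa_r-\varepsilon)\|G\|L'T^\nu$. Choose the signs successively, and then let $\varepsilon\to0$. ∎

**Remark 3.2.** When $p>m$, the restriction to feedback of $s$ cannot be dropped. Take $\dot x_1=x_2$, $\dot x_2=u+f$, $y=x$, $s=x_1+x_2$ and $r=1$. The samples of $y$ determine $\hat f=\int_0^1(3-4t)f((k-t)T)\,dt$. Integration by parts gives

$$|f(kT)-\hat f|\le LT\int_0^1|(1-t)(1-2t)|\,dt=LT/4 .$$

Deadbeat control based on $\hat f$ then gives $|s[k+1]|\le\frac34(1+T)LT^2$, whereas $\kappa_1=1$ by the next theorem. The number $3/4$ also appears in the lower bound of Zapf et al. (2026).

### 3.3 The Constants for One and Two Bounded Derivatives

Let $P(\theta)=3\theta+3\theta^2-2\theta^3$, and consider the equations

$$\theta_0=0,\qquad P(\theta_j)=2+\theta_{j-1}^3-(1-\theta_{j+1})^3\quad(j\ge1). \tag{12}$$

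**Theorem 3.3.** The sequence $\kappa_r$ is nonincreasing and $\kappa_1=1$. System (12) has a unique solution with $\theta_j\in[0.4,0.5]$ for $j\ge1$, and

$$\kappa_2=1-\tfrac13(1-\theta_1)^3\in(0.95076,\,0.95080).$$

Hence the deadbeat constant is optimal if and only if $r=1$.

*Proof.* Raising $r$ by one convolves $K_c$ with the indicator of $[0,1]$, which cannot increase its norm. For $r=1$, let $h=1$ on $[0,1)$ and $h=(-1)^{j+1}$ on $[j,j+1)$ for $j\ge1$. Then $\int hK_c=1$ for every filter, so $\kappa_1=1$.

Now let $r=2$. For sequences in the stated range, the right side of (12) lies in $[1.784,2]\subset P([0.4,0.5])$. It is $1.83$-Lipschitz in the supremum norm, while $P'\ge4.44$ on $[0.4,0.5]$. Solving (12) for $\theta_j$ therefore defines an order-preserving contraction, which has a unique fixed point.

Substitution shows that this map does not decrease any coordinate of $(0.4714,0.4953,0.499,0.499,\dots)$. It does not increase any coordinate of $(0.4715,0.4956,0.5,0.5,\dots)$. Thus $0.4714\le\theta_1\le0.4715$, which gives the numerical interval.

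For $0\le\theta\le1$,

$$N_3(\theta)=\tfrac12\theta^2,\qquad N_3(1+\theta)=\tfrac12+\theta-\theta^2,\qquad N_3(2+\theta)=\tfrac12(1-\theta)^2 .$$

Let $t_j=j+1+\theta_j$ for $j\ge1$. Let $h=\pm1$ be positive on $(0,t_1)$ and change sign at each $t_j$. Integration gives

$$\int h(t)N_3(t-j)\,dt=\pm\tfrac13\big(2+\theta_{j-1}^3-(1-\theta_{j+1})^3-P(\theta_j)\big)=0\qquad(j\ge1).$$

Hence every filter satisfies $\|K_c\|_1\ge\int hK_c=\int hN_3=1-\frac13(1-\theta_1)^3$.

To obtain equality, solve

$$a_j=\frac{(1-\theta_j)^2}{1+2\theta_j-2\theta_j^2-\theta_j^2a_{j+1}}\qquad(j\ge1).$$

The right side is a contraction on sequences in $[0,\frac12]$, and its fixed point is positive. Put $c_j=(-1)^ja_1\cdots a_j$. The displayed equation says that $K_c(t_j)=0$.

Also $K_c>0$ on $(0,2]$, and $K_c(j+1)=\frac12(c_{j-1}+c_j)$ has sign $(-1)^{j-1}$. On $[j+1,j+2]$, the kernel is thus a quadratic with opposite signs at the endpoints, so $t_j$ is its only zero there. Therefore $|K_c|=hK_c$. ∎

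**Remark 3.3.** One pole gives almost all of the gain for $r=2$. Let $c_j=(-a)^j$ with $0\le a<1$. Then $\int_0^2|K_c|=(5-a)/6$. Moreover, $2K_c(2+\theta)=(1-(1+a)\theta)^2-a$ for $0\le\theta\le1$, and $K_c(t+1)=-aK_c(t)$ for $t\ge2$. Summing the geometric series gives

$$\|K_c\|_1=1-\frac{2a(1-\sqrt a-a)}{3(1-a^2)}. \tag{13}$$

At $a=0.19$ this is $0.95084$ to five decimals. So, for $r=2$ and small $T$, scheme (1) has a thinner worst-case layer with $\alpha=-0.19$ than with $\alpha=0$.

### 3.4 The Constant for Many Bounded Derivatives

For $|\omega|<\pi$, define $\phi$ by $\phi(0)=0$ and

$$\phi'(\omega)=\frac1\pi\int_0^\infty\frac{\sinh\pi\zeta}{\cosh\pi\zeta+\cos\omega}\,\frac{d\zeta}{1+\zeta^2}. \tag{14}$$

This function is smooth, and

$$\phi''(\omega)=\frac{\sin\omega}\pi\int_0^\infty\frac{\sinh\pi\zeta}{(\cosh\pi\zeta+\cos\omega)^2}\,\frac{d\zeta}{1+\zeta^2}\asymp\tan\frac\omega2\qquad(0<\omega<\pi). \tag{15}$$

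Here $\asymp$ denotes two-sided bounds with absolute constants. The upper bound follows by dropping $(1+\zeta^2)^{-1}$, and the lower bound by restricting to $\zeta\le1$. We may therefore define

$$\gamma=\exp\Big(\frac1{2\pi}\int_0^\pi\log\phi''(\omega)\,d\omega\Big),\qquad\Lambda=\sqrt{8/\pi}\;\gamma . \tag{16}$$

Numerical quadrature gives $\Lambda\approx0.46$; this approximation is not used in the proofs.

We first extract the exponential factor from (7). With $\mathrm{Si}$ the sine integral, let

$$b_j=1-\frac2\pi\mathrm{Si}(j\pi)=\frac{2(-1)^j}\pi\int_0^\infty\frac{e^{-j\pi\zeta}}{1+\zeta^2}\,d\zeta=O(1/j),$$

$$D(w)=\exp\sum_{j\ge1}\frac{b_j}jw^j,\qquad W(z)=\frac\pi e\,\frac{1-e^{-z}}z\,D(e^{-z})\quad(\operatorname{Re}z\ge0).$$

The Taylor coefficients of $D$ and $1/D$ are real and summable, and $W(z)=O(1/|z|)$.

**Lemma 3.2.**

(a) $W(i\omega)=e^{-i\phi(\omega)}$ for $|\omega|<\pi$, and $|W(i\omega)|\le\pi/|\omega|$ otherwise. The function $\omega\mapsto W(i\omega)$ belongs to the Sobolev space $H^1(\mathbb R)$.

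(b) Let $0<\omega_1<\pi$ and $0<X<\phi'(\omega_1)$. For all small $\epsilon>0$ and all $|\omega|\ge\omega_1$, we have $|W(\epsilon+i\omega)|\le e^{-\epsilon X}$.

*Proof.* The mean of $\log\omega$ on $(0,\pi)$ is $\log(\pi/e)$, and its cosine coefficients are $-2\,\mathrm{Si}(j\pi)/(\pi j)$. Together with $-\log|2\sin(\omega/2)|=\sum_j j^{-1}\cos j\omega$, this gives

$$\log\frac{\omega}{2\sin(\omega/2)}=\log\frac\pi e+\sum_{j\ge1}\frac{b_j}j\cos j\omega\qquad(|\omega|\le\pi).$$

Hence $|W(i\omega)|=\operatorname{dist}(\omega,2\pi\mathbb Z)/|\omega|$. On $(-\pi,\pi)$, the phase lag of $W$ is $\omega/2+\sum_jj^{-1}b_j\sin j\omega$. Inserting the integral for $b_j$, differentiating and summing the Poisson kernel gives (14).

The factor $(1-e^{-i\omega})/(i\omega)$ and its derivative are $O(1/(1+|\omega|))$. The periodic factor $D(e^{-i\omega})$ is locally in $H^1$, since $(b_j)\in\ell^2$. This proves (a).

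The functions $z$ and $1-e^{-z}$ have positive real part in the open half-plane, so they are outer (Garnett, 1981, Chapter II). Also, $\log D$ is bounded. Thus $\log|W|$ is the Poisson integral of its boundary values:

$$Q_\epsilon(\omega):=-\frac1\epsilon\log|W(\epsilon+i\omega)|=\frac1\pi\int_{|\zeta|>\pi}\frac{-\log|W(i\zeta)|}{\epsilon^2+(\zeta-\omega)^2}\,d\zeta .$$

The numerator is positive, so $Q_\epsilon$ increases as $\epsilon\downarrow0$. For $|\omega|<\pi$ the limit is $\phi'(\omega)$, by reflection and the Cauchy–Riemann equations. For $|\omega|\ge\pi$ the limit is infinite; at $\pm\pi$ this holds because the numerator vanishes only to first order.

The limit therefore exceeds $X$ whenever $|\omega|\ge\omega_1$. The increasing open sets $\{Q_\epsilon>X\}$ cover each compact set $\omega_1\le|\omega|\le R$, so one of them contains it. For large $R$ and $|\omega|>R$, we have $|W(\epsilon+i\omega)|\le\frac12$. This proves (b). ∎

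Identify a filter with its generating function. The relation $c=aD^\nu$ is a bijection between filters $a$ and filters $c$. The function $Y_a=(\pi/e)^\nu K_c$ has Laplace transform $\hat Y_a(z)=a(e^{-z})W(z)^\nu$, and

$$\kappa_r=(e/\pi)^\nu\inf_a\|Y_a\|_1. \tag{17}$$

By Lemma 3.2(a), $|a|\le\|Y_a\|_1$ on the unit circle, and hence on the disc. Therefore

$$|\hat Y_a(z)|\le\|Y_a\|_1|W(z)|^\nu\qquad(\operatorname{Re}z\ge0). \tag{18}$$

Since $a(0)=1$, we also obtain $\kappa_r\ge(e/\pi)^{r+1}$ for every $r$.

For large $\nu$, the kernels oscillate with a slowly rising frequency. Let $\sigma_0=\phi'(0)>0$. By (15), $\phi'$ maps $(0,\pi)$ increasingly onto $(\sigma_0,\infty)$. Denote its inverse by $\omega(\sigma)$, and put

$$S(\sigma)=\sigma\omega(\sigma)-\phi(\omega(\sigma)),\qquad\text{so that}\quad S'(\sigma)=\omega(\sigma).$$

**Lemma 3.3.** Let $q$ be smooth on $[-\pi,\pi]$, with $q(-\omega)=\overline{q(\omega)}$ and $q(0)=0$. Define

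$$I_q(\sigma)=\frac1{2\pi}\int_{-\pi}^\pi q(\omega)e^{i\nu(\sigma\omega-\phi(\omega))}d\omega,\qquad \rho_q(\sigma)=\frac{e^{-i\pi/4}q(\omega(\sigma))}{\sqrt{\phi''(\omega(\sigma))}}\quad(\sigma>\sigma_0).$$

Then, as $\nu\to\infty$, uniformly in $\sigma\in\mathbb R$,

$$\sqrt{\pi\nu/2}\;I_q(\sigma)=\operatorname{Re}\big(\rho_q(\sigma)e^{i\nu S(\sigma)}\big)+o(1),$$

where the leading term is read as zero for $\sigma\le\sigma_0$.

*Proof.* By symmetry, $I_q$ is $\pi^{-1}$ times the real part of the integral over $(0,\pi)$. Use smooth cutoffs at scale $\varepsilon$ to split $q$ into parts supported in $[0,2\varepsilon]$, $[\varepsilon,\pi-\varepsilon]$ and $[\pi-2\varepsilon,\pi]$.

For the middle part, the claim is the stationary phase formula (Stein, 1993, Chapter VIII). It is uniform for $\sigma\in\phi'([\varepsilon/2,\pi-\varepsilon/2])$. For other $\sigma$, one integration by parts gives a uniform $O(1/\nu)$ bound.

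For the end parts we use van der Corput's lemma from the same chapter. On an interval $J$, it bounds the integral with amplitude $\tilde q$ by an absolute constant times

$$\big(\nu\inf_J\phi''\big)^{-1/2}\Big(\sup_J|\tilde q|+\int_J|\tilde q'|\Big).$$

By (15), the part near $\pi$ contributes $O(\sqrt{\varepsilon/\nu})$. Near $0$, since $q(0)=0$, a dyadic interval $[\ell,2\ell]$ contributes $O(\sqrt{\ell/\nu})$. These contributions sum to $O(\sqrt{\varepsilon/\nu})$.

The corresponding parts of $\rho_q$ are $O(\sqrt\varepsilon)$. Let $\nu\to\infty$ and then $\varepsilon\to0$. ∎

Testing a kernel against a sinusoid instead of a square wave loses a factor $\pi/4$. The next lemma will recover this factor. It shows that the higher harmonics are almost orthogonal to all the kernels at once.

**Lemma 3.4.** Fix an integer $l\ge2$ and $\psi\in C_c^\infty(\sigma_0,\infty)$. Uniformly over all filters $a$,

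$$\int Y_a(t)\,\psi(t/\nu)\,e^{il\nu S(t/\nu)}\,dt=O(1/\nu)\,\|Y_a\|_1 .$$

*Proof.* For each $\sigma>\sigma_0$ there is $\omega_1$ with $\omega(\sigma)<\omega_1<\min\{\pi,l\omega(\sigma)\}$. By a partition of unity, we may thus assume that, on the support of $\psi$,

$$\sigma\le X_0<X<\phi'(\omega_1),\qquad l\omega(\sigma)\ge\omega_2>\omega_1,$$

for fixed $X_0,X,\omega_1,\omega_2$. Put $\lambda=2/(X-X_0)$ and $\epsilon=\lambda\nu^{-1}\log\nu$. By Fourier inversion for $e^{-\epsilon t}Y_a(t)$, the integral equals

$$\frac1{2\pi}\int_{\mathbb R}\hat Y_a(\epsilon+i\omega)V(\omega)\,d\omega,\qquad V(\omega)=\nu\int\nu^{\lambda\sigma}\psi(\sigma)e^{i\nu(lS(\sigma)+\omega\sigma)}d\sigma .$$

For $|\omega|\le\omega_1$, the phase has derivative at least $\omega_2-\omega_1$. Integrating by parts $j$ times gives

$$V=O\big(\nu^{1+\lambda X_0}(\nu^{-1}\log\nu)^j\big),$$

which is $O(1/\nu)$ for large $j$. In this range we use $|\hat Y_a|\le\|Y_a\|_1$.

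For $|\omega|\ge\omega_1$, we have $V=O(\nu^{1+\lambda X_0})$. In (18), apply Lemma 3.2(b) to $\nu-2$ factors and $W(z)=O(1/|z|)$ to the other two. This gives

$$|\hat Y_a(\epsilon+i\omega)|=O(\nu^{-\lambda X}\omega^{-2})\,\|Y_a\|_1 .$$

Since $\lambda(X-X_0)=2$, this range also contributes $O(1/\nu)\|Y_a\|_1$. ∎

**Theorem 3.4.** With $\Lambda$ given by (16),

$$\kappa_r=(\Lambda+o(1))\,\sqrt r\,\Big(\frac e\pi\Big)^{r+1}\qquad(r\to\infty).$$

*Proof.* By (17), we must show that $\inf_a\|Y_a\|_1/\sqrt\nu\to\Lambda$.

*Upper bound.* Fix a real polynomial $a$ with $a(0)=1$ and $a(1)=0$, and let $q(\omega)=a(e^{-i\omega})$. Fourier inversion and Lemma 3.2(a) give $Y_a(\nu\sigma)=I_q(\sigma)+O(1/\nu)$ uniformly. For fixed $X>\sigma_0$, Lemma 3.3 yields

$$\frac1{\sqrt\nu}\int_0^{\nu X}|Y_a|=\sqrt{\frac2\pi}\int_{\sigma_0}^X\big|\operatorname{Re}(\rho_qe^{i\nu S})\big|\,d\sigma+o(1)\ \longrightarrow\ \sqrt{\frac2\pi}\,\frac2\pi\int_{\sigma_0}^X|\rho_q|\,d\sigma .$$

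For the limit, expand $|\cos|$ in its absolutely convergent Fourier series and apply the Riemann–Lebesgue lemma in the variable $S$.

By Plancherel's theorem and Lemma 3.2(a), $\|tY_a\|_2=O(\nu)$. The Cauchy–Schwarz inequality then gives $\int_{\nu X}^\infty|Y_a|=O(\sqrt{\nu/X})$. Letting $X\to\infty$ and substituting $\sigma=\phi'(\omega)$, we obtain

$$\lim_{\nu\to\infty}\frac{\|Y_a\|_1}{\sqrt\nu}=\sqrt{\frac8\pi}\cdot\frac1\pi\int_0^\pi|a(e^{-i\omega})|\sqrt{\phi''(\omega)}\,d\omega . \tag{19}$$

Szegő's theorem states that, for an integrable weight on the circle, the infimum of the mean of $|a|$ times the weight, over polynomials with $a(0)=1$, is the geometric mean of the weight (Koosis, 1998). The weight $\sqrt{\phi''(|\omega|)}$ is integrable by (15), and its geometric mean is $\gamma$.

As the weight is even, real polynomials suffice. The condition $a(1)=0$ does not change the infimum: multiply $a$ by $1-J^{-1}\sum_{j=1}^Jw^j$ and let $J\to\infty$, using dominated convergence. Thus the infimum of (19) is $\Lambda$.

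*Lower bound.* Fix $0<\varepsilon<1/4$. By (15), the function $\sqrt{\phi''(|\omega|)}/|1-e^{i\omega}|$ has a positive lower bound and tends to infinity at $0$ and $\pm\pi$. Its geometric mean is $\gamma$. Truncate it at a high level, and approximate its square uniformly from below by a positive even trigonometric polynomial. Apply the Fejér–Riesz factorization, and multiply the outer factor by $1-w$. This gives a real polynomial $b$, whose only zero in the closed disc is $w=1$, such that

$$|b(e^{i\omega})|\le\sqrt{\phi''(|\omega|)},\qquad b(0)\ge(1-\varepsilon)\gamma .$$

Let $q(\omega)=b(e^{i\omega})$ and $\rho=\rho_q$. Since $I_q$ is real, every filter $a$ satisfies

$$\int Y_a(t)I_q(t/\nu)\,dt=\frac1{2\pi}\int_{-\pi}^\pi a(e^{-i\omega})b(e^{-i\omega})\,d\omega=b(0). \tag{20}$$

On $(\sigma_0,\infty)$, the function $\rho$ is smooth, satisfies $0<|\rho|\le1$, and tends to zero at both ends. Choose $\chi\in C_c^\infty(\sigma_0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ wherever $|\rho|\ge\frac12$.

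The Fejér means of $\operatorname{sgn}\cos\vartheta$ are bounded by $1$, and their first coefficient tends to $4/\pi$. Hence there is a trigonometric polynomial

$$\Pi(\vartheta)=\cos\vartheta+\sum_{l=2}^J\mu_l\cos l\vartheta,\qquad|\Pi|\le\tfrac\pi4(1+\varepsilon)<1 .$$

Put $\vartheta(\sigma)=\nu S(\sigma)+\arg\rho(\sigma)$, and define

$$h(\nu\sigma)=\sqrt{\pi\nu/2}\;I_q(\sigma)+\chi(\sigma)|\rho(\sigma)|\sum_{l=2}^J\mu_l\cos l\vartheta(\sigma).$$

By Lemma 3.3, $h$ is uniformly $o(1)$ for $\sigma\le\sigma_0$. For $\sigma>\sigma_0$ it equals $|\rho|\big((1-\chi)\cos\vartheta+\chi\Pi(\vartheta)\big)+o(1)$, again uniformly. Where $\chi<1$ we have $|\rho|<\frac12$. Therefore $\sup|h|\le\frac\pi4(1+\varepsilon)+o(1)$.

Integrate $h$ against $Y_a$. By (20) and Lemma 3.4,

$$\sqrt{\pi\nu/2}\;b(0)\le\Big(\frac\pi4(1+\varepsilon)+o(1)\Big)\|Y_a\|_1$$

uniformly in $a$. Letting $\nu\to\infty$ and then $\varepsilon\to0$ gives the lower bound $\frac4\pi\sqrt{\pi/2}\,\gamma=\Lambda$. ∎

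**Remark 3.4.** The limit $T\to0$ in Theorem 3.2 is taken at fixed $r$. Its remainder and its range of $T$ are not claimed to be uniform in $r$.

## 4 NUMERICAL EXAMPLE

Consider the aircraft model used by Nguyen et al. (2019), for which $G=I_2$ to four decimals, $T=0.01$ and $\beta=3$. Take $r=2$, the maximum norm and $L=0.5$. Then $\|G\|LT^3\approx5\times10^{-7}$, and the integral term in (11) is bounded by this number times $\|K_c\|_1$. The entries below are evaluated from the formulas above; they are not simulation results.

| Scheme | $\alpha$ | Filter | $\lVert K_c\rVert_1$ | Effort |
|---|---|---|---|---|
| Nguyen et al. (2016) | $0$ | $(1,0,0,\dots)$ | $1$ | $O(1/T)$ |
| Nguyen et al. (2019) | $0.97$ | $c_j=0.97^j$ | $33.3$ | $O(1)$ |
| Law (9), one pole | $0.97$ | $c_j=(-0.19)^j$ | $0.95084$ | $O(1)$ |
| Law (9), optimal | $0.97$ | $(1,-0.1914,0.0334,-0.0058,\dots)$ | $0.95078$ | $O(1)$ |

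In the second row the filter is tied to $\alpha=1-\beta T$, so its kernel has norm $1/(\beta T)$. This agrees with the loss of one order reported for that scheme. In the last two rows the filter is independent of $T$, and the constant is about five percent below the deadbeat value.

## 5 CONCLUSIONS

For relative degree one systems with stable sliding dynamics, the least worst-case boundary layer under causal feedback of the sampled switching function was determined to leading order. A linear law attains it with $O(1)$ effort. Deadbeat control with finite-difference prediction has the optimal constant only for $r=1$. For $r=2$ the optimal constant is $0.9508$, and for large $r$ it is asymptotic to $\Lambda\sqrt r\,(e/\pi)^{r+1}$.

These results concern noise-free measurements and the sampling instants. Measurement noise, intersample behavior and the sharp constants for laws that use additional outputs are left for future work.
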